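\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\ROC}{ROC}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ECE}{ECE}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax Omniprediction for Joint Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
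An omnipredictor is a probability forecast that every downstream user can treat as the truth. We study users who combine the forecasts for $N$ binary outcomes into one decision, with an arbitrary bounded loss on the $2^N$ joint outcomes. Given $n$ training samples and a benchmark generated by a class of VC dimension $d$, we show that the minimax error is $\sqrt{Nd/n}+N^{5/6}n^{-2/3}$, up to logarithmic factors. A deterministic scalar forecast built from empirical risk minimizers attains this rate. No scheme does better, even one that hands each user the training data. For the hardest single loss known in advance, the rate is instead $\sqrt{Nd/n}+N^{9/10}n^{-4/5}$. Thus serving all users is as cheap as serving one until $N$ reaches $d^{3/2}\sqrt n$, where the two rates separate. We also show that joint decisions, unlike single ones, require calibration. The upper bounds rest on a Hellinger version of Blackwell's comparison theorem for binary experiments.
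\end{abstract}

\section{Introduction}

Forecasts are issued one instance at a time, but they are often used together. A retailer splits one budget over many products, an insurer cares whether total claims exceed its reserve, and a laboratory chooses which specimens to pool. In each case the action depends on a whole batch of forecasts, and the decision does not split into one problem per instance.

Omniprediction \citep{GKRSW} asks for a forecast whose users all do nearly as well as they could with their favorite model in a class $\cF$. For a single binary outcome, error $\tilde O(\sqrt{d/n})$ is achievable over all proper losses \citep{OKK}. \citet{GT} attain this rate with a deterministic ensemble, and prove that calibrated multiaccuracy, the usual sufficient condition, is strictly harder. Later work has extended the derandomization \citep{NR}, found the exact rates for calibrated multiaccuracy \citep{LNR}, and shown that omnipredictors can be badly biased \citep{CGKRST}. Two lessons emerge: serving every user costs no more than serving one, and calibration is dispensable.

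\citet{GT} ask what survives for multivariate targets. For unstructured outcomes, little does. The sample complexity for Lipschitz losses is exponential in the number of classes, and omniprediction for all proper losses is impossible with three classes \citep{HTY,ROK}.

In this article we treat the multivariate problem that arises whenever a binary forecast is used more than once. Let $(X_i,Y_i)_{i=1}^N$ be i.i.d.\ test instances and let $Y_{1:N}\in\{0,1\}^N$ be their outcomes. A \emph{problem of size $N$} consists of an action space $\mathcal A$, a loss $L:\mathcal A\times\{0,1\}^N\to[0,1]$, and a best response
\[
a(p)\in\argmin_{a\in\mathcal A}\ \E_{Y'\sim\Ber(p_1)\otimes\cdots\otimes\Ber(p_N)}[L(a,Y')],\qquad p\in[0,1]^N .
\]
We write $\cL_N$ for the set of all such problems. It contains every bounded proper loss for a $2^N$-class outcome, evaluated at product forecasts. Actions may also be adaptive strategies that inspect some outcomes along the way. We want one predictor $\hat p$ such that $a(\hat p(X_1),\dots,\hat p(X_N))$ is a good action in every problem.

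We determine the sample complexity of this task. Up to logarithmic factors, error $\epsilon$ takes
\[
\frac{Nd}{\epsilon^2}+\frac{N^{5/4}}{\epsilon^{3/2}}\ \text{ samples for all users at once,}\qquad
\frac{Nd}{\epsilon^2}+\frac{N^{9/8}}{\epsilon^{5/4}}\ \text{ for the hardest single user.}
\]
For comparison, the obvious route is to make $\hat p$ calibrated and multiaccurate and then replace the instances one by one. This needs error $\epsilon/N$ per instance, and hence order $(N/\epsilon)^{5/2}$ samples even at the optimal rate of \citet{LNR}.

Coupled decisions have been studied before, for losses and constraints that are population averages \citep{HLRY} and for specified linear optimization problems \citep{GGKR,CB}. \citet{MPV} use multicalibration to describe one joint problem, that of distinguishing two product distributions. We are not aware of earlier rates that hold uniformly over all joint losses.

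Section \ref{sec:compare} defines the benchmark and compares joint decisions with single ones. Section \ref{sec:rates} states the two minimax theorems. Section \ref{sec:reduction} reduces the problem to dominating an ROC curve in a suitable metric. Section \ref{sec:methods} gives the algorithms, which build on the merge procedure of \citet{GT}. Proofs are in the appendix.

\medskip
\noindent\textbf{Notation:} The training sample consists of $n\ge2$ i.i.d.\ draws from a distribution $P$ on $\cX\times\{0,1\}$. We write $\pi_b=\PP(Y=b)$, and $P_b$ for the law of $X$ given $Y=b$, with $P_0=P_1$ if $\pi_0\pi_1=0$. The class $\cF$ consists of functions $\cX\to[0,1]$, and $d<\infty$ is the VC dimension of $\cH=\{\{f>t\}:f\in\cF,\ t\in\mathbb R\}$. We write $Qg=\int g\,dQ$ and $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Recall that $H$ bounds total variation and that $H^2$ is subadditive over products. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides a universal power of $\log n$. We make the usual measurability assumptions.

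\section{Comparison to single decisions}\label{sec:compare}

Guarantees for single decisions do not extend even to pairs. For any function $s:[0,1]\to\{-1,1\}$, let
\begin{equation}\label{eq:pair}
L_s^\pm(p,y)=\tfrac14\big(s(p_1)(y_1-p_1)\pm s(p_2)(y_2-p_2)\big)^2 .
\end{equation}
Under independent outcomes, the expected loss is a variance that does not depend on $p$, plus a squared bias that vanishes at the truth. So $a(p)=p$ is a best response. The same additivity of variance underlies the truthful calibration measure of \citet{HHW}.

Now let $Y=X$ be a fair bit and predict $\frac12+\tau(2X-1)$ for a small $\tau>0$. This is at least as good as the constant $\frac12$ for every single decision. But under $L_s^+$ with $s(p)=2\cdot\one\{p\ge\frac12\}-1$ its loss is nearly $\frac14$, while the constant has loss $\frac18$.

The losses (\ref{eq:pair}) also show that the benchmark needs care. They let a user read arbitrary information from the low-order digits of a miscalibrated competitor. This gives an analogue of the impossibility theorem of \citet{ROK}.

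\begin{proposition}\label{prop:raw}
There are two functions $f_1,f_2:\mathbb N\to[0,1]$ such that, for every $n$ and every learner, some distribution satisfies
\[
\E\Big[\sup_{L\in\cL_2}\max_{k=1,2}\ \E[L(a(\hat p(X_{1:2})),Y_{1:2})\mid\hat p]-\E[L(a(f_k(X_{1:2})),Y_{1:2})]\Big]\ge\frac1{40}.
\]
\end{proposition}

We therefore compete with the information that $\cF$ supplies through its thresholds, and allow this information to be used in any way. For $A\subseteq\cX$ let $z(A)=(P_0(A),P_1(A))$ be its ROC point, and let
\[
U_\theta(z)=(1-\theta)z_1-\theta z_0 .
\]
Maximizing $U_\theta(z(A))$ is the same as minimizing a weighted 0-1 loss. For sets of points, write $\cV\succeq\cW$ if $\sup_\cV U_\theta\ge\sup_\cW U_\theta$ for all $\theta\in[0,1]$. By separation, this means that each $w\in\cW$ has a point $z$ in the closed convex hull of $\cV$ with $z_0\le w_0$ and $z_1\ge w_1$.

A \emph{signal} is a pair of distributions $Q=(Q_0,Q_1)$ on a common space, and $\ROC(Q)$ is the set of all points $(Q_0(A),Q_1(A))$. We call $Q$ \emph{covered} if $z(\cH)\succeq\ROC(Q)$. Thus a covered signal may match the best member of $\cH$ under all weighted 0-1 losses at once, but may not beat it. Define
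\[
\opt(L)=\inf\ \E[L(\delta(S_1,\dots,S_N),Y_{1:N})],
\]
where the infimum is over all covered signals $Q^1,\dots,Q^N$ and all decision rules $\delta$, and the $S_i\sim Q^i_{Y_i}$ are independent given $Y_{1:N}$. The \emph{joint omniprediction error} of a predictor $p$ is
\[
R_N(p)=\sup_{L\in\cL_N}\ \E[L(a(p(X_{1:N})),Y_{1:N})]-\opt(L).
\]

\begin{proposition}\label{prop:bench}
For $f\in\cF$, we have $\opt(L)\le\E[L(a(f(X_{1:N})),Y_{1:N})]$ if either $f$ is calibrated or $L$ is affine in $y$.
\end{proposition}

Every loss of size one is affine in $y$, so $R_1$ bounds the omniprediction error of \citet{GT}. If $\cF$ contains the true conditional probability, then $R_N$ bounds the excess over the Bayes risk in every joint problem. The next result shows what a small joint error entails. Here $\ECE(p)=\E|\E[Y\mid p(X)]-p(X)|$.

\begin{proposition}\label{prop:necessary}
For every class $\cF$ and predictor $p$, we have $R_N(p)\ge\frac1{40}\min\{1,\sqrt N R_1(p)\}$. Moreover, if $R_N(p)<7/16$, then $\ECE(p)<2/\sqrt N$.
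\end{proposition}

\section{Minimax rates}\label{sec:rates}

The upper bounds below hold for every class $\cF$. The lower bounds hold for every class that contains a function with infinite range.

\begin{theorem}[All users]\label{thm:all}
For all $n$ and $N$,
\[
c\min\Big\{1,\sqrt{\frac{Nd}{n}}+\frac{N^{5/6}}{n^{2/3}}\Big\}\ \le\ \inf_{\hat p}\sup_P\E[R_N(\hat p)]\ \le\ \tilde O\Big(\sqrt{\frac{Nd}{n}}+\frac{N^{5/6}}{n^{2/3}}\Big).
\]
The upper bound is attained by a deterministic predictor, computed in polynomial time from at most $2n$ weighted empirical risk minimizations over $\cH$. The lower bound remains valid if $a(\hat p(X_{1:N}))$ is replaced by $\hat\delta_L(X_{1:N})$, for any family of possibly randomized rules $\hat\delta_L$ built from the training data and $L$.
\end{theorem}

\begin{theorem}[One user]\label{thm:one}
Let $r_{n,N}=\sup_{L\in\cL_N}\inf_{\hat\delta}\sup_P\{\E[L(\hat\delta(X_{1:N}),Y_{1:N})]-\opt(L)\}$, where the infimum is over possibly randomized rules built from the training data. Then
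\[
c\min\Big\{1,\sqrt{\frac{Nd}{n}}+\frac{N^{9/10}}{n^{4/5}}\Big\}\ \le\ r_{n,N}\ \le\ \tilde O\Big(\sqrt{\frac{Nd}{n}}+\frac{N^{9/10}}{n^{4/5}}\Big).
\]
\end{theorem}

Both rates are $\sqrt{Nd/n}$ when $N\le d^{3/2}\sqrt n$. Beyond this point they separate. For example, when $d=1$ and $N=n^{4/5}$, any one user can reach error $\tilde O(n^{-2/25})$, but no scheme gives vanishing error to all users.

The exponents come from the number $K$ of distinct forecast values. Rounding to $K$ well-chosen values costs $\sqrt N/K^2$. Estimating these values leaves a squared calibration error of $K/n$. The user best aligned with this error loses $NK/n$, whereas a user fixed in advance loses only $N\sqrt K/n$.

The error in Theorem \ref{thm:all} becomes constant when $n^{-2/5}=N^{-1/2}$. This gives a decision-theoretic meaning to the exponent $2/5$ that \citet{GT} found for calibrated multiaccuracy. Our lower bounds use their family of hard distributions, with new decision problems.

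\section{Reduction of joint omniprediction to ROC dominance}\label{sec:reduction}

For two states, dominance of ROC curves implies that one signal can be simulated from the other \citep{Blackwell}. Dominance up to an additive $\gamma$ gives a simulation with total variation error $O(\gamma)$ \citep{Torgersen}, which becomes $O(N\gamma)$ on a batch. To get $\sqrt N\gamma$ we need a simulation that is accurate in Hellinger distance.

We obtain one by measuring ROC points on the angular scale $\angle t=\arcsin\sqrt t$, which is also the scale on which empirical frequencies concentrate. Let $\sq(u)=\sin^2u$ on $[0,\pi/2]$, extended by $0$ on the left and $1$ on the right. For $\gamma=(\gamma_0,\gamma_1)\ge0$, define the pessimistic shift
\[
T_\gamma z=\big(\sq(\angle z_0+\gamma_0),\ \sq(\angle z_1-\gamma_1)\big).
\]
Finally, let $\omega(u)=u^2\log(e+1/u)$, with $\omega(0)=0$.

\begin{theorem}\label{thm:HB}
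Let $\hat Q$ and $Q$ be signals on finite sets with $\ROC(\hat Q)\succeq T_\gamma\ROC(Q)$. For any $\lambda_0,\lambda_1\ge0$ there is a Markov kernel $M$ such that
\[
\sum_{b=0}^1\lambda_bH^2(Q_b,M\hat Q_b)\le12\sum_{b=0}^1\lambda_b\,\omega(\gamma_b).
\]
\end{theorem}

When $\hat Q$ is uninformative, this is a form of the reverse data processing inequality for one-bit quantizers \citep{BNOP,PJL}. Its logarithm has the same origin as theirs.

Theorem \ref{thm:HB} shows that a forecast contains enough information. We must also account for users who take its estimated values literally. It costs nothing to allow dependent outcomes here. So let $Y_{1:N}$ have an arbitrary law $\Lambda$, and let the $X_i\sim P_{Y_i}$ be conditionally independent. Write $\opt_\Lambda(L)$ for the corresponding benchmark and $N_b=\sum_i\Lambda(Y_i=b)$.

Consider a score $Z=Z(X)\in\{1,\dots,k\}$ with true conditional laws $Q=(Q_0,Q_1)$, and a model $\hat Q$ for these laws. A \emph{plug-in rule} chooses, for each $j\in\{1,\dots,k\}^N$, an action that minimizes $\sum_y\Lambda(y)\prod_i\hat Q_{y_i}(j_i)L(a,y)$.

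\begin{theorem}\label{thm:reduction}
Suppose that $\ROC(\hat Q)\succeq T_\gamma z(\cH)$, and let $\Omega=\sum_bN_b\,\omega(\gamma_b)$.
\begin{enumerate}
\item[(a)] If the scores are drawn from $\hat Q$, the optimal risk is at most $\opt_\Lambda(L)+\sqrt{12\Omega}$.
\item[(b)] Suppose also that $\hat Q_1(j)/\hat Q_0(j)\in[0,\infty]$ is well defined and strictly decreasing in $j$, and that $|\angle Q_b(Z\le j)-\angle\hat Q_b(Z\le j)|\le\gamma_b$ for all $j$ and $b$. Then the true risk of every plug-in rule is at most
\[
\opt_\Lambda(L)+C\sqrt\Omega+3\sum_bN_bH^2(Q_b,\hat Q_b).
\]
\end{enumerate}
\end{theorem}

A direct total variation bound would give the square root of the last term, which is too large. We avoid it because the first-order effect of each score on a Bayes rule's loss is monotone. Only errors on threshold sets enter at first order.

\section{Sample-efficient methods for joint omniprediction}\label{sec:methods}

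\subsection{Direct ensembling}

A \emph{chain} is a finite nested family of subsets of $\cX$ that includes $\emptyset$ and $\cX$. By Theorem \ref{thm:reduction}, we need a short chain whose ROC points dominate those of $\cH$ up to a small shift.

Let $n_b\ge1$ be the number of training examples with label $b$. For a large universal constant $C_0$, set
\[
\eta_b=\min\{2,\ C_0\log(n)/\sqrt{n_b}\},\qquad J=\lceil\log_2n\rceil,\qquad\Theta=\{(j-\tfrac12)2^{-J}:1\le j\le2^J\}.
\]
We write $\hat P_b$ and $\hat z$ for empirical versions of $P_b$ and $z$ on the fold of data currently in use. For points and sets of points, $\le$ means that the inequality holds coordinatewise for every pair.

The first ingredient merges two chains. Its alternating search over disagreement regions is due to \citet{GT}. We add variance-sensitive tests and a preliminary selection step, which together make the errors add up on the angular scale.

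\begin{lemma}[Merging]\label{lem:merge}
Let $\cC,\cC'$ be chains, and let $\cW\le\cW'$ be finite subsets of $[0,1]^2$ with $z(\cC)\succeq\cW$ and $z(\cC')\succeq\cW'$. Suppose that $|\angle\hat P_b(A\setminus B)-\angle P_b(A\setminus B)|\le\eta_b$ for all $A\in\cC$, $B\in\cC'$ and $b$. From these chains, these point sets and $\hat P_0,\hat P_1$, one can compute in polynomial time a chain $\mathcal D$ of at most $2^J+2$ sets with $z(\mathcal D)\succeq T_{25\eta}(\cW\cup\cW')$.
\end{lemma}

The second ingredient adapts the classical $K^{-2}$ rate for polygonal approximation \citep{Dudley}.

\begin{lemma}[Thinning]\label{lem:thin}
For every integer $K\ge1$, each chain $\cC$ has a subchain $\emptyset=A_0\subset\dots\subset A_k=\cX$ with $k\le CK\log(2K)$ and $\{\hat z(A_j)\}_j\succeq T_{(C/K^2,C/K^2)}\hat z(\cC)$. The points $\hat z(A_j)$ are distinct vertices of the upper boundary of the convex hull of $\hat z(\cC)$.
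\end{lemma}

\noindent\textbf{Algorithm 1} (input: the training data and an integer $1\le K\le n$).
\begin{enumerate}
\item Split the examples with each label evenly into $J+2$ folds. If a fold has no example with label $b$, let $\hat P_b$ be any point mass.
\item On the first fold, find $h_\theta\in\cH$ maximizing $U_\theta(\hat z(h))$ for each $\theta\in\Theta$. Form the chain $\{\emptyset,h_\theta,\cX\}$ with target set $\{\hat z(h_\theta)\}$. List these chains by decreasing $\theta$.
\item For $J$ rounds, each on a new fold, merge adjacent pairs of chains by Lemma \ref{lem:merge}. In round $r$, use as $\cW$ and $\cW'$ the original targets of the two blocks, shifted by $T_{(\sqrt d+25(r-1))\eta}$.
\item On the last fold, thin the remaining chain by Lemma \ref{lem:thin}. Let $Z(x)=j$ on $A_j\setminus A_{j-1}$ and $\hat Q_b(j)=\hat P_b(Z=j)$. Output
\[
\hat p(x)=\frac{n_1\hat Q_1(Z(x))}{n_0\hat Q_0(Z(x))+n_1\hat Q_1(Z(x))}.
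\]
\end{enumerate}

\begin{theorem}\label{thm:alg}
Condition on $n_0,n_1\ge1$. With probability at least $1-1/n$, simultaneously for all $N$, $\Lambda$ and $L$, every plug-in rule for the output of Algorithm 1 has risk at most
\[
\opt_\Lambda(L)+\tilde O\Big(\sqrt{d\rho}+\frac{\sqrt N}{K^2}+K\rho\Big),\qquad\rho=\frac{N_0}{n_0}+\frac{N_1}{n_1}.
\]
\end{theorem}

The action $a(\hat p(X_{1:N}))$ is a plug-in rule for $\Lambda=\Ber(n_1/n)^{\otimes N}$, for which $\rho=2N/n$. Taking $K=\lceil(n/\sqrt N)^{1/3}\rceil$ leads to the upper bound in Theorem \ref{thm:all}.

\subsection{Method for a single user}

For Theorem \ref{thm:one} we learn the cells of Algorithm 1 on half of the data, with the finer resolution $K=\lceil(n/\sqrt N)^{2/5}\rceil$. On the other half we choose the forecast values by a minimax rule for the given loss. The saving comes from the fact that, under any prior, future observations are nearly independent given a suitable number of past ones. We prove this by the entropy telescoping argument used in correlation rounding \citep{RT}. We make no claim about the running time of this step.

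\section{Discussion}

A scalar forecast can serve every decision problem on $2^N$ joint outcomes, at a sample size only slightly superlinear in $N$. For $N\le d^{3/2}\sqrt n$, the single choice $K=\lceil(n/d)^{1/4}\rceil$ is optimal at every batch size. For larger batches our method publishes coarser forecasts, trading resolution for calibration.

\subsection{Extensions to other decision problems}

Since Theorem \ref{thm:alg} allows any $\Lambda$, it also covers users who convert $\hat p$ into a likelihood ratio and combine it with their own model of the outcomes. Examples are label shift, hidden Markov models, change point detection, and hypothesis tests in which all the $Y_i$ are equal. The essential assumption is that the covariates are independent given the outcomes. Relaxing this assumption, and finding the exact logarithmic factors, remain open.

\appendix

\section{Proofs for Section \ref{sec:compare}}

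We begin with two ways of building joint losses. The first pays in lottery tickets, as in binarized scoring rules \citep{HO}. For $\beta\in[0,1]^N$ and independent $\xi_i\sim\Ber(\beta_i)$, let
\[
\psi_{N,\mu}(\beta)=\E\Big[\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{\sum_i\xi_i-\mu}{28\sqrt N}\Big)\Big].
\]
This function is affine in each coordinate, so it commutes with expectations over independent arguments. Its partial derivatives lie in $[0,N^{-1/2}]$.

\begin{lemma}\label{lem:amp}
If $\beta\ge\beta'$ and $|\sum_i\beta_i'-\mu|\le10\sqrt N$, then
$\psi_{N,\mu}(\beta)-\psi_{N,\mu}(\beta')\ge\frac1{40}\min\{1,\sum_i(\beta_i-\beta_i')/\sqrt N\}$.
\end{lemma}
\begin{proof}
Move along the segment from $\beta'$ to $\beta$, stopping if the sum has grown by $\sqrt N$. At each point, Chebyshev's inequality puts $\sum_{j\ne i}\xi_j$ within $13\sqrt N$ of $\mu$ with probability at least $3/4$. On this event the clipping is inactive. So every partial derivative is at least $3/(112\sqrt N)$.
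\end{proof}

The second construction uses phases. For $t\in(0,1]$, let $\chi(p)=1-p+pe^{\mathrm it}$ and $\vartheta(p)=\arg\chi(p)$. From $|\chi(p)|^2=1-4p(1-p)\sin^2(t/2)$ we see that $|\chi|\ge1-t^2/8$ and that $|\chi|$ is $t^2$-Lipschitz. Also $\vartheta'=\sin(t)/|\chi|^2\in[t/2,2t]$. For at most $t^{-2}$ independent variables $Y_i\sim\Ber(p_i)$ and any signs $s_i$,
\begin{equation}\label{eq:phase}
\E\cos\Big(t\sum_is_iY_i-\alpha\Big)=r\cos\Big(\sum_is_i\vartheta(p_i)-\alpha\Big),\qquad r=\prod_i|\chi(p_i)|\ge\frac78 .
\end{equation}
We call $\sum_is_i\vartheta(p_i)$ the \emph{ideal phase}. Note that $r$ does not depend on the signs.

\begin{proof}[Proof of Proposition \ref{prop:raw}]
Take $f_1,f_2$ injective, with disjoint ranges in $[0.49,0.51]$. Let $X$ be uniform on $\{1,\dots,m\}$ and $Y=y(X)$, where the $y(x)$ are independent fair bits. Let $s_k(f_k(x))=2y(x)-1$ for $x\le m$, and $s_k=1$ elsewhere. Under $L^-_{s_k}$, the function $f_k$ has loss at most $10^{-4}$.

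Let $G_k$ be the event that $X_1$ differs from $X_2$ and from all training points, and that neither forecast equals $f_k(X_1)$. On $G_k$, the bit $y(X_1)$ is conditionally fair and enters $L^-_{s_k}$ only through $y_1$. So the conditional expected loss is at least $1/16$. Since $\hat p(X_1)$ equals at most one of $f_1(X_1)$ and $f_2(X_1)$, we have $\PP(G_1)+\PP(G_2)\ge1-2(n+2)/m$. Averaging over $k$ and the bits, and taking $m$ large, gives an error of at least $1/32-10^{-4}-o(1)\ge1/40$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
Let $\bar f(X)$ be the $L_2$ projection of $Y$ onto the cone of nondecreasing functions of $f(X)$. Then $\E[(Y-\bar f)g(f)]\le0$ for bounded nondecreasing $g$. Also $\bar f$ is calibrated, because $\bar f\pm g(\bar f)$ is in the cone for every $1$-Lipschitz $g$. Hence the optimal tests based on $\bar f$ are its superlevel sets. These are members of $\cH$ or monotone limits of members, so $\bar f(X)$ is a covered signal. If $f$ is calibrated then $\bar f=f$, and we are done.

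In the affine case write $\ell(p,y)=L(a(p),y)=g_0(p)-\sum_ig_i(p)y_i$. Adding the optimality inequalities at two forecasts that differ only in coordinate $i$ shows that $g_i$ is nondecreasing in $p_i$. Therefore, with all functions applied coordinatewise,
\[
\E\ell(f,Y)\ge\E\ell(f,\bar f)\ge\E\ell(\bar f,\bar f)=\E\ell(\bar f,Y)\ge\opt(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
Take $L\in\cL_1$ for which $p$ has risk $\beta$ and a rule based on a covered signal has risk $\beta'<\beta$. Consider the loss $\psi_{N,N\beta'}(L(a_1,y_1),\dots,L(a_N,y_N))$. Coordinatewise best responses are optimal for it. The two risks become $\psi(\beta,\dots,\beta)$ and $\psi(\beta',\dots,\beta')$, so Lemma \ref{lem:amp} gives the first claim.

For the second, suppose that $\ECE(p)\ge2/\sqrt N$. Let $s(q)\in\{-1,1\}$ be the sign of $\E[Y\mid p(X)=q]-q$. For $t\le N^{-1/2}$ define
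\[
L_t(q,y)=\tfrac12-\tfrac12\cos\Big(\sum_is(q_i)(ty_i-\vartheta(q_i))\Big).
\]
By (\ref{eq:phase}), reporting the truth is a best response, and the constant report $\pi_1$ shows that $\opt(L_t)\le1/16$. The risk of $p$ is $\frac12-\frac12\operatorname{Re}(w_t^N)$, where $w_t=\E\exp\{\mathrm i\,s(p(X))(tY-\vartheta(p(X)))\}$. Since $\operatorname{Im}(\chi(y)\overline{\chi(q)})=(y-q)\sin t$,
\[
\operatorname{Im}w_t=\E\Big[\frac{s(p(X))(Y-p(X))\sin t}{|\chi(p(X))|}\Big]\ge\ECE(p)\sin t>0.
\]
At $t=N^{-1/2}$ this gives $N\arg w_t\ge2\sin1>\pi/2$. By continuity, $N\arg w_t=\pi/2$ for some smaller $t$. There the risk is $1/2$, and so $R_N(p)\ge7/16$.
\end{proof}

\section{Proofs for Section \ref{sec:rates}}

Here we prove the lower bounds. The upper bounds are proved in Appendix \ref{app:methods}.

Let $X$ be uniform on $K$ points, labeled $1,\dots,K$. Let $\PP(Y=1\mid X=j)=p_v(j)=u_j+\Delta v_j$, where $u_j\in[\frac14,\frac34]$, the vector $v$ is uniform on $\{-1,1\}^K$, and $\Delta\le\frac1{16}\min\{1,\sqrt{K/n}\}$. Flipping one sign changes the law of the training sample by at most $27n\Delta^2/K$ in KL divergence, and hence by at most $1/3$ in total variation. So any estimator $\hat v$ errs on each coordinate with probability at least $1/3$. It follows that its Hamming distance from $v$ satisfies
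\begin{equation}\label{eq:assouad}
\PP\big(\operatorname{dist}(\hat v,v)\ge K/6\big)\ge1/5 .
\end{equation}
In each construction below, $X$ itself is a covered signal. It therefore suffices to bound the excess over the Bayes risk, which we call the regret. The regret is nonnegative conditionally on $X_{1:N}$.

\subsection{The common term}

Take $K=d$ shattered points, $u_j=\frac12$ and $\Delta=\frac1{16}\min\{1,\sqrt{d/n}\}$. Use actions $a\in\{0,1\}^N$ and the loss $\psi_{N,\mu}((\one\{a_i\ne y_i\})_i)$ with $\mu=N(\frac12-\Delta)$. If a fraction $\varphi$ of the $a_i$ differ from the Bayes labels, Lemma \ref{lem:amp} gives conditional regret at least $\frac{\varphi}{40}\min\{1,2\Delta\sqrt N\}$. Each $a_i$ estimates $v_{X_i}$, and $X_{1:N}$ is independent of $v$, so $\E\varphi\ge1/3$. This proves the bound $c\min\{1,\sqrt{Nd/n}\}$ in both theorems. From now on we may assume that $N\le n$.

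\subsection{Forcing users to resolve the covariate}

Take $K$ points on which some $f\in\cF$ is strictly increasing. Let $u_j=\frac14+\frac j{2K}$ and require $\Delta\le1/(16K)$. Then $p_v$ is increasing, so $X$ is covered.

Part of the action will be a guess $g_i\in\{1,\dots,K\}$ of each $X_i$, penalized by
\[
L^{\rm guess}=\psi_{N,\mu}\big(((u_{g_i}-y_i)^2)_i\big),\qquad\mu=\frac NK\sum_ju_j(1-u_j).
\]
A correct guess at $j$ has expected squared error $\beta_v(j)=u_j(1-u_j)+\Delta v_j(1-2u_j)$. A guess $g$ adds
\[
(u_g-u_j)^2-2\Delta v_j(u_g-u_j)\ge\frac{3|g-j|}{16K^2}.
\]
Call $v$ \emph{typical} if $|\frac NK\sum_j\beta_v(j)-\mu|\le\sqrt N$. The quantity inside the absolute value has mean zero and variance at most $N^2\Delta^2/(4K)\le N/1024$. So $v$ is typical with probability at least $1-1/1024$.

Call a batch \emph{centered} for $v$ if $|\sum_i\beta_v(X_i)-\mu|\le10\sqrt N$. For typical $v$, this fails with probability at most $1/324$. On a centered batch, Lemma \ref{lem:amp} shows that the expected value of $L^{\rm guess}$ exceeds its value under correct guesses by at least
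\begin{equation}\label{eq:guess}
c\min\Big\{1,\frac{W}{K^2\sqrt N}\Big\},\qquad W=\sum_i|g_i-X_i| .
\end{equation}

Call a finite family of problems \emph{$\epsilon$-separating} if, for all typical $v,v'$ at distance at least $K/6$, it contains a problem in which the regrets of any rule under $v$ and $v'$ sum to at least $2\epsilon$. Given one learned rule for each problem in such a family, consider the typical $v$ under which all the regrets are below $\epsilon$. This set has diameter less than $K/6$, and any of its elements can serve as $\hat v$. By (\ref{eq:assouad}), the largest regret is at least $\epsilon$ with probability at least $1/5-1/1024$. So its expectation is at least $\epsilon/6$.

\subsection{Lower bound in Theorem \ref{thm:all}}

Let $K=\lceil(n/\sqrt N)^{1/3}\rceil$, $t=N^{-1/2}$ and $\Delta=\frac1{16}\min\{\sqrt{K/n},1/K,t\}$. An action consists of guesses and a phase $\alpha$. For $s\in\{-1,1\}^K$, define
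\[
L_s=\tfrac12L^{\rm guess}+\tfrac14\Big(1-\cos\Big(t\sum_is_{g_i}y_i-\alpha\Big)\Big).
\]
By (\ref{eq:phase}), correct guesses and the ideal phase minimize both expected terms at once.

Fix typical $v,v'$ at distance at least $K/6$, and take $s=v$. The count $D=\#\{i:v_{X_i}\ne v'_{X_i}\}$ has mean at least $N/6$, so $D\ge N/12$ with probability at least $1/11$. With probability at least $1/12$, this holds and the batch is centered for both vectors. Fix such a batch and any action.

If $W\ge N/120$, then (\ref{eq:guess}) gives regret at least $c\min\{1,\sqrt N/K^2\}$. Otherwise consider the difference between the two ideal phases,
\[
\Phi=\sum_iv_{g_i}\big(\vartheta(p_v(X_i))-\vartheta(p_{v'}(X_i))\big).
\]
A correct guess contributes at least $\Delta t$ if $v_{X_i}\ne v'_{X_i}$, and zero otherwise. Every term is at most $4\Delta t$ in absolute value. Hence
\[
\Delta\sqrt N/24\le\Delta t(D-5W)\le\Phi\le4\Delta\sqrt N\le1/4 .
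\]
The chosen phase is at circular distance at least $\Phi/2$ from one of the ideal phases. So one of the two regrets is at least $cN\Delta^2$. The family $\{L_s\}$ is therefore $\epsilon$-separating with
\[
\epsilon=c\min\{1,\sqrt N/K^2,NK/n\}\ge c'\min\{1,N^{5/6}n^{-2/3}\}.\tag*{\qed}
\]

\subsection{Lower bound in Theorem \ref{thm:one}}

We may assume that $n^{3/4}\le N\le n$ and that $N$ exceeds a large constant, since otherwise the common term suffices. Let $K=\lceil(n/\sqrt N)^{2/5}\rceil$, so that $K^3\le8N$. Let $m=\lfloor N/(2K)\rfloor\ge N/(4K)$, $t=m^{-1/2}$ and $\Delta=\frac1{16}\min\{\sqrt{K/n},1/K\}\ge c\sqrt{K/n}$.

An action consists of guesses and phases $\alpha_1,\dots,\alpha_K$. Let $I_j$ list the first $m$ instances with guess $j$. Put $\ell_j=\frac12-\frac12\cos(t\sum_{i\in I_j}y_i-\alpha_j)$, or $\ell_j=1$ if there are fewer than $m$ such instances. For a small constant $\kappa$, define
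\[
L=(1-\kappa)L^{\rm guess}+\kappa\,\psi_{K,\mu'}(\ell_1,\dots,\ell_K),\qquad\mu'=\tfrac12\sum_j(1-|\chi(u_j)|^m).
\]

Fix typical $v,v'$ at distance at least $K/6$. With probability at least $1-Ke^{-N/(8K)}-2/324\ge1/2$, every point appears at least $m$ times and the batch is centered for both vectors. Fix such a batch. The lists are disjoint, so the $\ell_j$ are independent. Under correct guesses and ideal phases their means are $\beta_j^*=\frac12(1-|\chi(p_v(j))|^m)\le1/16$, and $|\sum_j\beta^*_j-\mu'|\le K\Delta\le1$.

For an arbitrary action, let $e_j(v)$ be one minus the cosine of the error in $\alpha_j$, relative to the ideal phase of the list $I_j$. Set $e_j(v)=2$ for an incomplete list. By (\ref{eq:phase}), the Lipschitz bound on $|\chi|$, and $|p_v(j)-p_v(j')|\le|j-j'|/K$,
\[
\E\ell_j\ge\beta_j^*+\frac7{16}e_j(v)-\frac1{mK}\sum_{i\in I_j}|X_i-j| .
\]
The subtracted terms lower $\psi_{K,\mu'}$ by at most $\min\{1,W/(mK^{3/2})\}\le\min\{1,12W/(K^2\sqrt N)\}$. For small enough $\kappa$, this is absorbed by (\ref{eq:guess}). Lemma \ref{lem:amp} then bounds the conditional regret under $v$ from below by
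\[
c\min\Big\{1,\frac W{K^2\sqrt N}\Big\}+c\min\Big\{1,\frac{\sum_je_j(v)}{\sqrt K}\Big\},
\]
and the same holds for $v'$.

If $W\ge mK/200$, the first term is at least $c\min\{1,\sqrt N/K^2\}$. Otherwise, at most $K/20$ lists contain $m/10$ or more wrong guesses. This leaves at least $K/10$ indices with $v_j\ne v'_j$ and fewer wrong guesses than that. For each of them, either the list is incomplete, or its ideal phases under $v$ and $v'$ differ by an amount between $\Delta\sqrt m/2$ and $4\Delta\sqrt m\le1/4$. In both cases $e_j(v)+e_j(v')\ge cm\Delta^2\ge c'N/n$. Thus the single problem $L$ is $\epsilon$-separating with
\[
\epsilon=c\min\{1,\sqrt N/K^2,N\sqrt K/n\}\ge c'\min\{1,N^{9/10}n^{-4/5}\}.\tag*{\qed}
\]

\section{Proofs for Section \ref{sec:reduction}}

\begin{lemma}\label{lem:angle}
For $s,t\in[0,1]$ and $u\in\mathbb R$:
\begin{enumerate}
\item[(i)] $|\sq(\angle t+u)-t-2u\sqrt{t(1-t)}|\le u^2$;
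\item[(ii)] $|\sqrt s-\sqrt t|\le|\angle s-\angle t|\le\frac\pi2\sqrt{|s-t|}$;
\item[(iii)] $T_\gamma T_{\gamma'}=T_{\gamma+\gamma'}$, and $\cV\succeq\cW$ implies $T_\gamma\cV\succeq T_\gamma\cW$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $\sq'$ is $2$-Lipschitz. Part (ii) holds because the sine is $1$-Lipschitz and $|\sin^2a-\sin^2a'|\ge\sin^2(a-a')$ on $[0,\pi/2]$. The first claim in (iii) is immediate. For the second, fix $u\in[0,\pi/2]$. The map $t\mapsto\sq(\angle t-u)$ is continuous and nondecreasing. Where it is positive it equals $t\cos^2u+(1-t)\sin^2u-\sin(2u)\sqrt{t(1-t)}$, so it is convex. By symmetry, $t\mapsto\sq(\angle t+u)$ is nondecreasing and concave. For larger $u$ both maps are constant. Now apply Jensen's inequality to the convex hull description of $\succeq$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\phi$ take values in $[-1,1]$. If $\angle Q'(\phi>t)\ge\angle Q(\phi>t)-u$ for all $t$, then $Q\phi-Q'\phi\le2\sqrt{\omega(u)\,Q\phi^2}+4\omega(u)$.
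\end{lemma}
\begin{proof}
Let $G(t)=Q(\phi>t)$. By Lemma \ref{lem:angle}(i), $Q\phi-Q'\phi\le2u^2+2u\int_{-1}^1\sqrt{G(1-G)}\,dt$. The range $|t|\le u$ contributes at most $u$ to the integral. Since $\int|t|G(1-G)\,dt\le Q\phi^2/2$, the Cauchy--Schwarz inequality bounds the rest by $\sqrt{\log(e+1/u)\,Q\phi^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HB}]
On a finite set,
\[
H^2(Q_b,Q_b')\le\sum_s\frac{(Q_b(s)-Q_b'(s))^2}{Q_b(s)+Q_b'(s)}=\max_{|\phi_b|\le1}\big\{Q_b(2\phi_b-\phi_b^2)-Q_b'(2\phi_b+\phi_b^2)\big\}.
\]
With $Q'_b=M\hat Q_b$, the expression in braces is concave in $\phi_b$ and affine in $M$. By the minimax theorem it suffices to find a suitable kernel for each fixed pair $(\phi_0,\phi_1)$.

List the Pareto-maximal values of $(\phi_0(s),\phi_1(s))$, with representatives $s^0,\dots,s^r$, so that $\phi_1$ increases and $\phi_0$ decreases along the list. For each $s$, let $I(s)$ be the index of a representative that dominates it. Let $Q_b^*$ be the law of $s^{I(s)}$ under $Q_b$. Since $2x-x^2$ increases on $[-1,1]$, replacing $Q_b$ by $Q_b^*$ can only increase the expression in braces.

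The points $w^j=(Q_0(I\ge j),Q_1(I\ge j))$, for $1\le j\le r$, lie in $\ROC(Q)$ and are nonincreasing in $j$. Let $\tau_j$ be the randomized Neyman--Pearson test for $\hat Q$ of size $(T_\gamma w^j)_0$. By assumption its power is at least $(T_\gamma w^j)_1$. The sizes are nonincreasing, so we can take $\tau_1\ge\dots\ge\tau_r$ pointwise. Let $M$ output $s^{I'}$, where $I'\ge j$ with probability $\tau_j$. Then
\[
\angle Q_1'(I'\ge j)\ge\angle Q_1(I\ge j)-\gamma_1,\qquad\angle Q_0'(I'<j)\ge\angle Q_0(I<j)-\gamma_0 .
\]
These events are exactly the nontrivial superlevel sets of $\phi_1$ and $\phi_0$ on the list. So Lemma \ref{lem:tail} applies to $Q_b^*$ and $Q_b'$. With $x=Q_b^*\phi_b^2$, it bounds the expression in braces by
\[
2(Q_b^*-Q_b')\phi_b-x\le4\sqrt{\omega(\gamma_b)x}+8\omega(\gamma_b)-x\le12\,\omega(\gamma_b).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:expand}
Let $\mu=\bigotimes_i\mu_i$ and $\nu=\bigotimes_i\nu_i$ be distributions on a finite product set, and let $h=\sum_iH^2(\mu_i,\nu_i)$. Let $F$ take values in $[0,1]$, and let $F_i$ be obtained by integrating out all coordinates but the $i$th under $\nu$. Then $|\mu F-\nu F-\sum_i(\mu_i-\nu_i)F_i|\le3h$.
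\end{lemma}
\begin{proof}
Subtract $1/2$, so that $|F|\le1/2$. Put $D=\sqrt\mu-\sqrt\nu$, $D_i=\sqrt{\mu_i}-\sqrt{\nu_i}$, $h_i=\|D_i\|^2$ and $D'=\sum_iD_i\otimes\sqrt{\nu_{-i}}$. Telescoping gives
\[
D-D'=\sum_i(\sqrt{\mu_{<i}}-\sqrt{\nu_{<i}})\otimes D_i\otimes\sqrt{\nu_{>i}} .
\]
Write $D_i=D_i^\perp-\frac{h_i}2\sqrt{\nu_i}$, where $D_i^\perp$ is orthogonal to $\sqrt{\nu_i}$. The terms containing $D_i^\perp$ are mutually orthogonal, with squared norms at most $hh_i$. The other terms have norms at most $h_i$. Hence $\|D-D'\|\le2h$. Finally, the quantity to be bounded equals
\[
2\langle F\sqrt\nu,D-D'\rangle+\langle F,D^2\rangle-\sum_i\langle F_i,D_i^2\rangle,
\]
whose absolute value is at most $2h+h/2+h/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
(a) It suffices to compete with covered signals on finite sets. Indeed, given any covered signal $S=(S_0,S_1)$, partition its space by rounding $dS_1/d(S_0+S_1)$ to a grid of width $\epsilon$. The cell is a covered signal. Resampling within the cell from $S_0+S_1$ reproduces both laws up to $O(\epsilon)$ in total variation.

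So let $Q^1,\dots,Q^N$ be finite covered signals and let $\delta$ be a rule. By Lemma \ref{lem:angle}(iii), $\ROC(\hat Q)\succeq T_\gamma\ROC(Q^i)$. Apply Theorem \ref{thm:HB} with $\lambda_b=\Lambda(Y_i=b)$ to get kernels $M_i$. Applying $\delta$ to their outputs is a randomized rule based on the scores. Its risk exceeds that of $\delta$ by at most
\[
\E_{y\sim\Lambda}\Big(\sum_iH^2(Q^i_{y_i},M_i\hat Q_{y_i})\Big)^{1/2}\le\sqrt{12\Omega}.
\]

(b) We may assume that $\Omega\le1$. Let $\hat\delta$ be a plug-in rule, so that (a) bounds its risk under the model. For each $y$, apply Lemma \ref{lem:expand} to $F^y=L(\hat\delta(\cdot),y)$ with $\mu_i=Q_{y_i}$ and $\nu_i=\hat Q_{y_i}$. Put $\lambda_{i,b}=\Lambda(Y_i=b)$ and $g_{i,b}=\E_{y\sim\Lambda}[F_i^y\mid y_i=b]$, with $g_{i,b}=0$ if $\lambda_{i,b}=0$. The true risk exceeds the model risk by at most
\begin{equation}\label{eq:first}
\sum_{i,b}\lambda_{i,b}(Q_b-\hat Q_b)g_{i,b}+3\sum_bN_bH^2(Q_b,\hat Q_b).
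\end{equation}

We claim that each $g_{i,b}$ is monotone. Take $j<j'$ and let $x_b=\lambda_{i,b}(g_{i,b}(j')-g_{i,b}(j))$. Under the model, acting as though the $i$th score were $j'$ when it is $j$ cannot help, and neither can the reverse. Thus
\[
\hat Q_0(j)x_0+\hat Q_1(j)x_1\ge0\ge\hat Q_0(j')x_0+\hat Q_1(j')x_1 .
\]
Since $\hat Q_1(j)\hat Q_0(j')>\hat Q_1(j')\hat Q_0(j)$, this forces $x_1\ge0\ge x_0$, proving the claim.

Lemma \ref{lem:tail}, applied to $\phi=\hat Q_bg_{i,b}-g_{i,b}$, now gives
\[
(Q_b-\hat Q_b)g_{i,b}\le2\sqrt{\omega(\gamma_b)\Var_{\hat Q_b}(g_{i,b})}+4\omega(\gamma_b).
\]
For fixed $y$, the centered $F_i^y$ are projections of $F^y$ onto orthogonal subspaces of $L_2(\nu)$. So their variances sum to at most $1/4$. Jensen's inequality then gives $\sum_{i,b}\lambda_{i,b}\Var_{\hat Q_b}(g_{i,b})\le1/4$. By Cauchy--Schwarz, the first sum in (\ref{eq:first}) is at most $\sqrt\Omega+4\Omega\le5\sqrt\Omega$.
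\end{proof}

\section{Proofs for Section \ref{sec:methods}}\label{app:methods}

\subsection{Direct ensembling}

For a pair $x=(x_0,x_1)$, write $[x]_\theta=\theta x_0+(1-\theta)x_1$, with products of pairs taken coordinatewise. We use three facts.
\begin{enumerate}
\item[(F1)] If $z\le z'$, then $U_\theta(z)-U_\theta(z')$ is nondecreasing in $\theta$. In particular $U_\theta(z')$ is nonincreasing.
\item[(F2)] If $0<\theta'<\theta<1$, $U_\theta(z)\ge U_\theta(z')$ and $U_{\theta'}(z')\ge U_{\theta'}(z)$, then $z\le z'$.
\item[(F3)] If $\sup_\cV U_\theta\ge\sup_\cW U_\theta-48[\eta^2]_\theta$ for all $\theta\in\Theta$, then $\cV\succeq T_{19\eta}\cW$.
\end{enumerate}
The first two follow from the definition of $U_\theta$. For (F3), note that every $\theta$ is within $1/(2n)$ of $\Theta$ and that $1/n\le\eta_b^2\le4$. So the inequality holds on all of $[0,1]$ with $145$ in place of $48$. By separation, each $w\in\cW$ has a point $z$ in the closed convex hull of $\cV$ with $z_0\le w_0+145\eta_0^2$ and $z_1\ge w_1-145\eta_1^2$. Now use Lemma \ref{lem:angle}(ii).

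\begin{proof}[Proof of Lemma \ref{lem:merge}]
\emph{Step 1: selection.} Since chains contain $\emptyset$ and $\cX$, the deviation bound applies to every set in $\cC\cup\cC'$. Let $\tilde z=T_{5\eta}\hat z$. Then $\tilde z(\cC)\succeq T_{6\eta}\cW$ and $\tilde z(\cC')\succeq T_{6\eta}\cW'$. Let $V(\theta)$ be the maximum of $U_\theta$ over $T_{6\eta}(\cW\cup\cW')$. By (F1), $\Theta$ splits into an upper part, where this maximum is attained in $T_{6\eta}\cW$, and a lower part, where it is attained in $T_{6\eta}\cW'$.

Assign $\cC$ to the upper part and $\cC'$ to the lower part. Whenever a parameter adjacent to the split has a strictly larger maximum of $U_\theta(\tilde z(\cdot))$ on the other chain, move it across the split. Each parameter moves at most once. Let $D_\theta$ be the smallest maximizing set in the chain finally assigned to $\theta$. Then
\begin{equation}\label{eq:selected}
U_\theta(\tilde z(D_\theta))\ge V(\theta)\qquad\text{for all }\theta\in\Theta .
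\end{equation}
Write the upper parameters as $a_1<a_2<\cdots$ and the lower ones as $b_1>b_2>\cdots$. By (F1), the corresponding sets are nested: $A_1\supseteq A_2\supseteq\cdots$ and $B_1\subseteq B_2\subseteq\cdots$. If one part is empty, put $D'_\theta=D_\theta$ and go to Step 4. Otherwise (F2), applied at $a_1$ and $b_1$, gives $\tilde z(A_i)\le\tilde z(B_j)$ for all $i,j$.

\emph{Step 2: tests.} Let $E_{i,j}=A_i\setminus B_j$. For such a set $E$, Lemma \ref{lem:angle}(i) gives
\[
|P_b(E)-\hat P_b(E)|\le r_b(E):=2\eta_b\,\angle\hat P_b(E)+\eta_b^2 .
\]
Call $E_{i,j}$ \emph{high} if $U_{a_i}(\hat z(E_{i,j}))\ge[r(E_{i,j})]_{a_i}$. In that case $U_\theta(z(E_{i,j}))\ge0$ for all $\theta\le a_i$. Otherwise $U_{a_i}(z(E_{i,j}))\le2[r(E_{i,j})]_{a_i}$.

Call $E_{i,j}$ \emph{low} if $U_{b_j}(\hat z(E_{i,j}))\le-[r(E_{i,j})]_{b_j}$. In that case $U_\theta(z(E_{i,j}))\le0$ for all $\theta\ge b_j$. Otherwise $U_{b_j}(z(E_{i,j}))\ge-2[r(E_{i,j})]_{b_j}$.

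To bound these widths, let $\sigma_b(D)=\sin(2\angle\hat P_b(D))$, $\alpha=\angle\hat P_b(A_i)$ and $\beta=\angle\hat P_b(B_j)$. Step 1 gives $\alpha\le\beta+5\eta_b$. Also $\angle\hat P_b(E_{i,j})\le\min\{\alpha,\pi/2-\beta\}$, and $\min\{u,\pi/2-u\}\le\sin2u$ on $[0,\pi/2]$. Therefore
\begin{equation}\label{eq:width}
2r_b(E_{i,j})\le4\eta_b\sigma_b(D)+22\eta_b^2\qquad\text{for both }D=A_i\text{ and }D=B_j .
\end{equation}

\emph{Step 3: alternating search.} Start from $i_0=1$ and $j_0=0$, with $B_0=\emptyset$. For $t=1,2,\dots$, let $j_t$ be the first $j>j_{t-1}$ for which $E_{i_{t-1},j}$ is low. Then let $i_t$ be the first $i>i_{t-1}$ for which $E_{i,j_t}$ is high. Stop when a search fails, and regard all later indices as infinite. The sets found are decreasing, so the finite sum
\[
\one_G=\one_{E_{i_0,j_0}}-\one_{E_{i_0,j_1}}+\one_{E_{i_1,j_1}}-\one_{E_{i_1,j_2}}+\cdots
\]
defines a set $G$. Put $D'_{a_i}=A_i\cap G$ and $D'_{b_j}=B_j\cup G$. These sets are nested. Multiplying the sum by $\one_{A_i}$ or by $1-\one_{B_j}$ and canceling equal terms gives
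\begin{align*}
\one_{A_i\cap G}-\one_{A_i}&=-\one_{E_{i,j_t}}+\one_{E_{i_t,j_t}}-\one_{E_{i_t,j_{t+1}}}+\cdots&&(i_{t-1}\le i<i_t),\\
\one_{B_j\cup G}-\one_{B_j}&=\one_{E_{i_t,j}}-\one_{E_{i_t,j_{t+1}}}+\one_{E_{i_{t+1},j_{t+1}}}-\cdots&&(j_t\le j<j_{t+1}),
\end{align*}
where terms with an infinite index are absent.

By Step 2, every term after the first contributes a nonnegative amount to $U_{a_i}$ in the first line, and to $U_{b_j}$ in the second. So does the first term when $i=i_{t-1}$, respectively $j=j_t$. In the remaining cases the first term failed its test, and so it costs at most $2[r]_\theta$. By (\ref{eq:width}),
\begin{equation}\label{eq:stair}
U_\theta(z(D'_\theta))\ge U_\theta(z(D_\theta))-[4\eta\sigma(D_\theta)+22\eta^2]_\theta .
\end{equation}

\emph{Step 4: conclusion.} Lemma \ref{lem:angle}(i) gives
\begin{align*}
U_\theta(z(D_\theta))&\ge U_\theta(\hat z(D_\theta))-[\eta\sigma(D_\theta)+\eta^2]_\theta,\\
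U_\theta(\hat z(D_\theta))&\ge U_\theta(\tilde z(D_\theta))+[5\eta\sigma(D_\theta)-25\eta^2]_\theta .
\end{align*}
Combining these with (\ref{eq:selected}) and (\ref{eq:stair}) yields $U_\theta(z(D'_\theta))\ge V(\theta)-48[\eta^2]_\theta$. By (F3), the chain $\mathcal D=\{D'_\theta\}_{\theta\in\Theta}\cup\{\emptyset,\cX\}$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Cut $[0,1]$ at the points $2^{-i}$ and $1-2^{-i}$ for $1\le i\le\lceil\log_2(2K^2)\rceil$. If two numbers in a piece of length $s$ differ by at most $s/K^2$, their angles differ by at most $C/K^2$. For the two end pieces this follows from Lemma \ref{lem:angle}(ii). On the other pieces, the derivative of $\angle$ is at most $s^{-1/2}$.

The upper boundary of the hull is a monotone path from $(0,0)$ to $(1,1)$, so it meets $O(\log(2K))$ products of pieces. Rescale one such rectangle to the unit square. Inside it, the path has length at most $2$ and turns by at most $\pi/2$. Its vertices there can thus be divided into $O(K)$ consecutive runs, each with length at most $1/K$ and with edge directions that differ by at most $1/K$.

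Keep the first and last vertex of every run. Each discarded vertex is within $K^{-2}$ of the chord of its run in the rescaled square. Hence its two angles are within $C/K^2$ of those of a point on that chord. Finally, choose one set of $\cC$ for each vertex kept, using $\emptyset$ and $\cX$ at the two ends.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The chains used on a fold depend only on earlier folds. Differences of sets from two chains pick out at most $(2n+1)^2$ subsets of any $2n$ points, and there are fewer than $2n$ merges. Apply (\ref{eq:vc}) and a union bound. With probability at least $1-1/n$, the angular deviations are at most $\sqrt d\,\eta_b$ over $\cH$ on the first fold. They are also at most $\eta_b$ over the differences used in each merge, and over differences of sets of the final chain on the last fold. If a fold has no example with label $b$, then $\eta_b=2$ and these bounds are trivial.

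By (F2), the targets $\hat z(h_\theta)$ are ordered, and shifts preserve their order. By (F3) and Lemma \ref{lem:angle}(iii), the targets dominate $T_{(\sqrt d+19)\eta}z(\cH)$. Induction with Lemma \ref{lem:merge} shows that the unthinned final chain $\cC$ satisfies $z(\cC)\succeq T_{C(\sqrt d+J)\eta}z(\cH)$. Passing to the last fold and applying Lemma \ref{lem:thin} gives
\begin{equation}\label{eq:final}
\ROC(\hat Q)\succeq T_\gamma z(\cH)\quad\text{and}\quad\{z(A_j)\}_j\succeq T_\gamma z(\cH),\qquad\gamma_b=C(\sqrt d+J)\eta_b+C/K^2 .
\end{equation}
The likelihood ratios of $\hat Q$ are strictly decreasing, since the points $\hat z(A_j)$ are hull vertices. By Lemma \ref{lem:angle}(ii), $H^2(Q_b,\hat Q_b)\le k\eta_b^2=\tilde O(K/n_b)$. Also $\Omega=\tilde O(d\rho+N/K^4)$. Theorem \ref{thm:reduction}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:all}]
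We may assume that $N\le n$. Replacing the true law of $Y_{1:N}$ by $\Lambda=\Ber(n_1/n)^{\otimes N}$ changes every risk, and the benchmark, by at most $\sqrt N H(\Ber(n_1/n),\Ber(\pi_1))$. Bounding $H^2$ by the $\chi^2$ divergence shows that this has mean at most $\sqrt{N/n}$. If $n_0n_1=0$, output the constant $n_1/n$, which is optimal under $\Lambda$. Otherwise apply Theorem \ref{thm:alg} with $\rho=2N/n$ and $K=\lceil(n/\sqrt N)^{1/3}\rceil$.
\end{proof}

\subsection{A single user}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:one}]
We may assume that $N\le n$ and that $n$ is large. Fix $L$. Run Algorithm 1 on half of the data with $K=\lceil(n/\sqrt N)^{2/5}\rceil$. By a Chernoff bound, $\pi_b\eta_b^2=\tilde O(1/n)$ with probability $1-O(1/n)$. So by (\ref{eq:final}), with probability $1-O(1/n)$,
\begin{equation}\label{eq:good}
\{z(A_j)\}_j\succeq T_\gamma z(\cH)\quad\text{for some $\gamma$ with}\quad\sum_b\pi_b\,\omega(\gamma_b)\le\tilde O(d/n+K^{-4}).
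\end{equation}
If label $b$ is absent, we use the chain $\{\emptyset,\cX\}$ with $\gamma_b=2$ and $\gamma_{1-b}=0$.

Fix the chain, and let $\mathcal P$ be the set of distributions that satisfy (\ref{eq:good}). We use the remaining $m\ge n/2$ observations of $W=(Z,Y)$ to choose forecast values $q\in[0,1]^k$. The risk is linear in the finite table of losses that $q$ induces. Randomized learners therefore correspond to a bounded convex subset of a Euclidean space, on which the regret is affine. By the minimax theorem, it suffices to bound the Bayes regret for each finitely supported prior on $\mathcal P$.

Under such a prior, let $W_1,W_2,\dots$ be i.i.d.\ given $P$, and let $\bar P_t$ be the law of $W_{t+1}$ given $W_{1:t}$. Writing $\operatorname{Ent}$ for Shannon entropy, put
\[
e_t=\operatorname{Ent}(W_{t+1}\mid W_{1:t})-\operatorname{Ent}(W_1\mid P)=\E\,\mathrm{KL}(P_W\,\|\,\bar P_t).
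\]
This sequence is nonnegative and nonincreasing. Moreover $e_t\le2k/(t+1)$, because $\bar P_t$ does at least as well as the add-one estimator. The bound for that estimator follows from $\mathrm{KL}\le\chi^2$ and $\E[1/(\mathrm{Bin}(t,p)+1)]\le1/((t+1)p)$. By the chain rule,
\[
\E\,\mathrm{KL}\big(\mathrm{Law}(W_{t+1:t+N}\mid W_{1:t})\,\big\|\,\bar P_t^{\otimes N}\big)=\sum_{i=0}^{N-1}(e_t-e_{t+i})\le N(e_t-e_{t+N}).
\]
The right side sums to at most $N^2e_{\lfloor m/2\rfloor}$ over $\lfloor m/2\rfloor\le t\le m$. So for some such $t$ it is at most $8N^2k/m^2$. Use the values $q_j=\bar P_t(Y=1\mid Z=j)$. By Pinsker's inequality, their expected risk exceeds the expected optimal risk under $\bar P_t^{\otimes N}$ by at most $2N\sqrt k/m$.

It remains to compare that optimal risk with $\opt(L)$. Let $E$ range over the events $\{Z\le j,Y=b\}$ and $\{Z>j,Y=b\}$. By (\ref{eq:vc}), with probability at least $1-n^{-2}$, every $\sqrt{P(E)}$ is within $\zeta=C\sqrt{\log(n)/n}$ of its empirical counterpart on $W_{1:t}$. By Markov's inequality, with probability at least $1-1/n$ the posterior probability that this fails is at most $1/n$. Now $\sqrt{\bar P_t(E)}$ is the posterior $L_2$ norm of $\sqrt{P(E)}$. Hence $|\sqrt{\bar P_t(E)}-\sqrt{P(E)}|\le3\zeta$ for all $E$, with probability $1-O(1/n)$.

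On this event, the two laws of $Y$ are within $5\zeta$ in Hellinger distance. Furthermore, $\angle P_b(Z\le j)$ is the polar angle of the vector $(\sqrt{P(Z>j,Y=b)},\sqrt{P(Z\le j,Y=b)})$, which has length $\sqrt{\pi_b}$. So it differs from its counterpart under $\bar P_t$ by at most $\gamma_b'=\min\{2,C\zeta/\sqrt{\pi_b}\}$. The conditional laws of $Z$ under $\bar P_t$ thus satisfy the assumption of Theorem \ref{thm:reduction}(a) with shift $\gamma+\gamma'$. Since $\omega(u+u')\le2\omega(u)+2\omega(u')$, the optimal risk under $\bar P_t^{\otimes N}$ is at most $\opt(L)+\tilde O(\sqrt{Nd/n}+\sqrt N/K^2)$.

The total regret is therefore $\tilde O(\sqrt{Nd/n}+\sqrt N/K^2+N\sqrt K/n)$. Our choice of $K$ gives the claim.
\end{proof}

\section{Auxiliary results}

We use the minimax theorem of \citet{Sion} in the following form. Suppose a function is convex and continuous in a variable that ranges over a compact convex set, and concave and continuous in a variable that ranges over a convex set. Then the minimum over the first variable and the supremum over the second can be exchanged.

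We also use the relative deviation bounds of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL}. Suppose a class of sets picks out at most $\Gamma$ subsets of any $2m$ points. Let $\hat P$ be the empirical law of $m$ i.i.d.\ draws from $P$, and let $u=2\sqrt{\log(4\Gamma/\epsilon)/m}$. Then each of the bounds
\[
P(A)-\hat P(A)\le u\sqrt{P(A)},\qquad\hat P(A)-P(A)\le u\sqrt{\hat P(A)}
\]
holds for all $A$ in the class with probability at least $1-\epsilon$. Together they give $|\sqrt{P(A)}-\sqrt{\hat P(A)}|\le u$. Applying this also to complements, and comparing an arc of the unit circle with its chord, we find that with probability at least $1-4\epsilon$,
\begin{equation}\label{eq:vc}
\sup_A|\angle P(A)-\angle\hat P(A)|\le C\sqrt{\log(4\Gamma/\epsilon)/m}.
\end{equation}

\end{document}
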